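# Optimally Beneficial Clustering: Minimax Rates for Aggregating Data in Operational Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm facing $K$ optimization problems, each with little data, can cluster the problems and shrink each sample average approximation (SAA) toward an anchor for its cluster. For Lipschitz, strongly convex costs, Li, Peng and Rong (2023) bound the gap between this approach and an oracle that knows the clusters. Their bound has a pooling term of order $K^{-1/2}$, up to logarithms, and a clustering term of order $\exp(-N_1\Delta^2/32)$, where $N_1$ observations per problem are used for clustering and $\Delta$ is the separation. We improve both terms by averaging two Shrunken-SAA solutions. At confidence $1-\delta$, the pooling term becomes $\log(K/\delta)/K$. The clustering term becomes at most of order $\exp(-(N-1)\Delta^2/2)$, where $N$ is the expected total sample size per problem. We prove that the pooling rate is optimal, logarithm included, and we identify the optimal clustering exponent. No method that returns a single Shrunken-SAA solution per problem can beat $(K\log K)^{-1/2}$. For scalar decisions, we remove the logarithm and obtain the minimax order of the whole gap when the two parts of the data have comparable size. A leave-one-out version competes with direct pooling of all the data, so clustering need not cause any lasting loss.

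## 1. Introduction

Retailers and platforms routinely make thousands of parallel decisions, each supported by a handful of observations. Treating the problems separately gives noisy decisions, and merging them ignores their differences. The Shrunken-SAA approach of Gupta and Kallus (2022) takes a middle course by mixing each problem's data with a common anchor distribution. Li, Peng and Rong (2023), hereafter LPR, first divide the problems into clusters and then shrink within each cluster.

For general costs, LPR use $N_1$ observations per problem for clustering and a Poisson number, with mean $\lambda$, for pooling. Their benchmark is an oracle that knows the clusters and tunes the shrinkage with the true distributions. Their Theorem 4 bounds the average gap to this oracle, with probability $1-\delta$, by

$$
O\!\left(\frac{\log^2(3/\delta)\,\log^{3/2}K}{\sqrt K}\right)+2\Pi_2\exp\!\left(-\frac{N_1\Delta^2}{32}\right), \tag{1}
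$$

plus a term exponentially small in $K$. Here $\Pi_2$ bounds the cost, and $\Delta<1$ is the distance between the clusters relative to the range of the data.

This guarantee raises three questions. Is $K^{-1/2}$ the true price of learning how much to pool? How small can the second term be made? Must a firm that clusters risk doing worse than one that pools directly?

We first show that a sharper analysis of the same algorithm cannot give a fast rate. Every method that returns Shrunken-SAA solutions has a gap of order at least $(K\log K)^{-1/2}$ on some instance (Proposition 1). We therefore return the average of two such solutions. For $L$-Lipschitz, $\gamma$-strongly convex costs, our main result (Theorem 2) replaces (1) by

$$
172\,\frac{L^2}{\gamma}\,\frac{\log(K/\delta)}{K}+4\Pi_2\,\rho^{N_1-1}e^{-\lambda(1-\rho)},\qquad \rho=\sqrt{1-\Delta^2}. \tag{2}
$$

The oracle is unchanged. The procedure does not know $L$, $\gamma$, $\delta$ or the location of the clusters.

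We next prove lower bounds for arbitrary procedures. For fixed $N_1$ and $\lambda$, the order $\log(K/\delta)/K$ is optimal even when the clusters are revealed (Theorem 4). For scalar decisions the logarithm disappears. When $N_1$ and $\lambda$ are comparable and $\Delta$ is fixed, the minimax expected gap is then of order

$$
\frac{L^2}{\gamma}\left(\frac1{K(N_1+\lambda)}+\beta\right),
$$

where $\beta$ is the error probability of an explicit Bernoulli testing problem (Theorem 5). The same theorem shows that the exponent in (2) is optimal.

Finally, we give a procedure that sets no observation aside. Up to a term of order $\log^2(K/\delta)/K$, it does as well as both direct pooling and the best of a family of clustering rules, all using the full data (Theorem 3).

Section 2 discusses related work, and Section 3 describes the model. Section 4 introduces the averaging step. Section 5 gives the upper bounds, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in Appendix A.

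## 2. Literature Review

We draw on three lines of research.

**Small-data and large-scale regime.** Gupta and Rusmevichientong (2021) formulate this regime for linear optimization. Gupta and Kallus (2022) introduce Shrunken-SAA and prove, for strongly convex costs, the bound that supplies the first term of (1). To our knowledge, this bound and (1) are the best available guarantees for general costs in this model. We borrow two ideas from Gupta and Kallus: the Poisson leave-one-out identity and the Lipschitz dependence of the solution on the shrinkage.

Fast rates are known for squared error with Gaussian data (Jiang and Zhang 2009). Ignatiadis et al. (2023) use held-out replicates to learn shrinkage under squared error. Our costs may be nonsmooth, constrained and different across problems.

**Cluster-based learning and decision-making.** LPR is the closest work. Cohen et al. (2022) use clustering to choose the level at which demand data are aggregated. Duan and Wang (2023) study clustered multi-task learning when the task optima lie near well-separated centers. In our setting, the optimal decisions within a cluster may be unrelated, and a positive fraction of problems may stay misclassified as $K$ grows.

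**Aggregation of estimators.** For strongly convex losses, selecting one of $M$ candidates from $n$ observations is slower than the optimal aggregation rate $(\log M)/n$ (Tsybakov 2003, Juditsky et al. 2008, Lecué and Rigollet 2014). Combining two candidates suffices (Audibert 2007, Gaïffas and Lecué 2011). Our averaging step is a variant of the two-step greedy $Q$-aggregation of Dai et al. (2012). We analyze it through an offset inequality, following Liang et al. (2015) and Kanade et al. (2022), and we claim no novelty for this device. The use of monotonicity to remove a logarithm parallels work on ordered smoothers (Kneip 1994, Bellec and Yang 2020).

Lower bounds for aggregation do not transfer to our problem. They allow arbitrary candidates, whereas our oracle is confined to one shrinkage path, and a procedure may even outperform that oracle. Theorem 4 therefore needs its own construction. It uses coordinates that memorize the sample, as in Shalev-Shwartz et al. (2010), and a solution path that visits many vertices of a polytope, as in Gärtner et al. (2012).

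## 3. Problem Setup

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Problem $k$ has a nonempty closed convex feasible set $\mathcal X_k$ in a Euclidean space and a known cost $c_k(x,\xi)$. Its distribution $\mathbb P_k$ is unknown and is supported on a compact set $\Xi\subset\mathbb R$. We rescale so that $\Xi\subseteq[0,1]$. The out-of-sample costs are

$$
F_k(x_k)=\int c_k(x_k,\xi)\,d\mathbb P_k(\xi),\qquad Z(x)=\sum_{k\in\mathcal K}F_k(x_k).
$$

**Assumption 1.**

(i) *(Costs)* Each $c_k(\cdot,\xi)$ is $L$-Lipschitz and $\gamma$-strongly convex on $\mathcal X_k$. Each $c_k(x,\cdot)$ is bounded and measurable.

(ii) *(Data)* The sample $S_k=(S_k^c,S_k^p)$ consists of independent draws from $\mathbb P_k$. Its two parts have sizes $N_1$ and $n_k\sim\mathrm{Poisson}(\lambda)$. Sizes and draws are independent, within and across problems.

Write $N_k=N_1+n_k$ and $N=N_1+\lambda$.

For a distribution $Q$ on $\Xi$, let $x_k(Q)$ minimize $\int c_k(x,\xi)\,dQ(\xi)$ over $\mathcal X_k$. The Shrunken-SAA solution with anchor $h$ and shrinkage $\alpha\in[0,\infty]$ is

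$$
x_k(\alpha,h,S)=x_k\big((1-\theta)\hat{\mathbb P}_S+\theta h\big),\qquad \theta=\frac{\alpha}{|S|+\alpha}. \tag{3}
$$

Here $\hat{\mathbb P}_S$ is the empirical distribution, and $\theta=1$ if $\alpha=\infty$ or $S$ is empty.

The problems form clusters $C_1,\dots,C_m$, with $m\le K$ and fixed anchors $h_1,\dots,h_m$. We use the oracle and the gap of LPR:

$$
Z^{\rm OR}=\sum_{i=1}^m\ \min_{\alpha\in[0,\infty]}\sum_{k\in C_i}F_k\big(x_k(\alpha,h_i,S_k^p)\big),\qquad
\mathrm{SubOpt}(x)=\frac{Z(x)-Z^{\rm OR}}K .
$$

The oracle chooses its parameters after seeing the data. Let

$$
\Pi_2=\sup_{k,Q,\xi}|c_k(x_k(Q),\xi)|\in[0,\infty],\qquad B=\min\{2\Pi_2,\ 2L^2/\gamma\}.
$$

Some results require conditions on the means $\mu_k$ of the distributions $\mathbb P_k$.

**Assumption 2.** *(Separation)* There are two clusters and numbers $0<p<q<1$ such that $\mu_k\le p$ on $C_1$ and $\mu_k\ge q$ on $C_2$.

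**Assumption 3.** *(Uniform means)* The $\mu_k$ are independent and uniform on $[p-\omega,p]\cup[q,q+\omega]\subset(0,1)$, where $p<q$ and $\omega>0$. The two intervals define $C_1$ and $C_2$. The distribution $\mathbb P_k$ is an unknown function of $k$ and $\mu_k$.

Assumption 3 is the model of LPR, and we use it only in statements involving lower bounds. Given the means, their model satisfies Assumption 2. Put

$$
\Delta=q-p,\qquad \rho=\sqrt{1-\Delta^2},\qquad J=N_1\log(1/\rho)+\lambda(1-\rho).
$$

Then $\mathbb E\rho^{N_k}=e^{-J}$ and $J\ge N\Delta^2/2$. In the notation of LPR, $\Delta=d(b-a)/\Pi_1$.

A *procedure* is any possibly randomized map from the data, costs, feasible sets and anchors to feasible decisions.

## 4. Data Pooling with Averaging

We begin with the obstacle faced by the existing algorithms.

**Proposition 1.** *Fix $N_1\ge0$ and $\lambda>0$. There is $c>0$ such that the following holds for all large $K$. Suppose a procedure always returns $\hat x_k=x_k(\hat\alpha_k,h_{\hat\imath(k)},S_k^p)$, where the parameters $\hat\alpha_k$ and labels $\hat\imath(k)$ depend arbitrarily on the data. Then, on some instance satisfying Assumptions 1 and 3,*

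$$
P\left(\mathrm{SubOpt}(\hat x)\ge\frac{cL^2}{\gamma\sqrt{K\log K}}\right)\ge\frac14 .
$$

The proposition covers Shrunken-SAA and its cluster-based version, with any clustering method and any tuning rule. The difficulty is that two distant solutions can have nearly equal costs, so the data cannot rank them. By strong convexity, however, their midpoint is then better than both.

**Algorithm 1: $\mathrm{AVG}(\mathcal L,V)$.** The input is a finite list $\mathcal L$ of candidates and a validation cost $V$.

1. Choose $y^0\in\arg\min_{y\in\mathcal L}V(y)$.
2. Choose $y^1\in\arg\min_{y\in\mathcal L}\{2V((y^0+y)/2)+V(y)\}$.
3. Return $(y^0+y^1)/2$.

Step 1 is ordinary validation, and Step 2 is one more pass through the list. The output is feasible by convexity.

We take shrinkage parameters from the grid

$$
\mathcal A_G=\{0,\infty\}\cup\Big\{\frac{n_kl}{G-l}:\ k\in\mathcal K,\ l=1,\dots,G-1\Big\}.
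$$

It has at most $KG$ points. Rounding $\alpha$ down to this grid changes each weight $\alpha/(n_k+\alpha)$ by at most $1/G$.

## 5. Cluster-based Data Pooling for General Cost

### 5.1. When Cluster Structure is Given

Suppose a partition $\hat C_1,\dots,\hat C_m$ is supplied. It may contain errors and may have been computed from all the data. Let $R$ be the fraction of problems that it mislabels.

For each $i$, apply AVG to the candidates $(x_k(\alpha,h_i,S_k^p))_{k\in\hat C_i}$, $\alpha\in\mathcal A_{KN_1}$, with

$$
V(y)=\sum_{k\in\hat C_i}\frac1{N_1}\sum_{\xi\in S_k^c}c_k(y_k,\xi).
$$

Call the resulting decisions $\hat x$.

**Theorem 1.** *Suppose Assumption 1 holds and $N_1\ge1$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{SubOpt}(\hat x)\le\frac{L^2}{\gamma}\,\frac{\Gamma}{KN_1}+5BR,\qquad \Gamma=53\,m\log(KN_1/\delta).
$$

*If every $\mathcal X_k\subseteq\mathbb R$, one may take $\Gamma=Cm\log(2m/\delta)$ for a universal constant $C$.*

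The bound does not depend on the dimension of the decisions or on $\lambda$. It also shows that the same observations can serve for clustering and for validation, at a cost proportional to $R$.

### 5.2. When Cluster Structure is Unknown

We now let validation choose the cluster boundaries too. Only one observation per problem is withheld from clustering.

**Algorithm 2.**

1. Withhold one observation $\xi_k^v$ from $S_k^c$. Let $\bar\xi_k$ be the mean of the other $N_k-1$ observations, or $0$ if there are none.
2. For thresholds $\tau_1\le\dots\le\tau_{m-1}$, define labels $i(k)=1+\#\{l:\tau_l<\bar\xi_k\}$.
3. Let $\mathcal L$ contain $(x_k(\alpha_{i(k)},h_{i(k)},S_k^p))_{k\in\mathcal K}$ for every such labeling and all $\alpha_1,\dots,\alpha_m\in\mathcal A_K$.
4. Return $\hat x=\mathrm{AVG}(\mathcal L,V)$, where $V(y)=\sum_kc_k(y_k,\xi_k^v)$.

Let $R^*$ be the smallest fraction of mislabeled problems among the labelings in Step 2.

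**Theorem 2.** *Suppose Assumption 1 holds and $N_1\ge1$. For any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(i) For arbitrary clusters,*

$$
\mathrm{SubOpt}(\hat x)\le\frac{10L^2}{\gamma}\,\frac{8m\log K+\log(1/\delta)}{K}+BR^* .
$$

*(ii) Under Assumption 2,*

$$
\mathrm{SubOpt}(\hat x)\le\underbrace{\frac{172L^2}{\gamma}\,\frac{\log(K/\delta)}K}_{\text{pooling}}+\underbrace{2B\,\rho^{N_1-1}e^{-\lambda(1-\rho)}}_{\text{clustering}} .
$$

Part (ii) implies (2). It requires neither uniform means nor balanced clusters. Its clustering term is at most $2Be^{-(N-1)\Delta^2/2}$, so the pooling observations also help to identify the clusters.

The difference matters at small sample sizes. For $N_1=\lambda=5$ and $\Delta=0.8$, the second term of (1) is about $1.81\,\Pi_2$, close to the trivial bound $2\Pi_2$. Our clustering term is below $0.071\,\Pi_2$.

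### 5.3. When All Data are Pooled

The oracle above pools only $S_k^p$. Direct pooling uses all of $S_k$, and LPR show that this can make it preferable to their approach. We now compete with benchmarks that use every observation.

Fix a finite set $\mathcal H$ of anchors and a finite set $\mathcal F$ of labeling rules $f(k,S)\in\{1,\dots,m\}$. For example, $\mathcal F$ may compare the sample mean or a sample quantile with thresholds in $\{0,1/K,\dots,1\}$. A *pooling rule* has the form

$$
y_k(S)=x_k(\alpha_i,h_i,S),\qquad i=f(k,S),
$$

where now $f\in\mathcal F$, $h_i\in\mathcal H$ and $\alpha_i\in[0,\infty]$ are all free. Let $Z^{\rm all}$ be the minimum of $\sum_kF_k(y_k(S_k))$ over these rules. Direct pooling is the case in which all pairs $(\alpha_i,h_i)$ coincide.

Put $G=\lceil KN\rceil$. Let $\mathcal L$ consist of the rules with every $\alpha_i\in\{l/(G-l):0\le l\le G\}$, so that $|\mathcal L|\le|\mathcal F|\,(|\mathcal H|(G+1))^m$. Let $\xi_{kj}$ be the $j$th observation in $S_k^p$, and let $S_k^{-j}$ be $S_k$ without it. Apply AVG with

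$$
V(y)=\frac1\lambda\sum_k\sum_{j=1}^{n_k}c_k\big(y_k(S_k^{-j}),\xi_{kj}\big).
$$

Let $\hat x_k$ be the resulting rule evaluated at the full sample $S_k$.

**Theorem 3.** *Suppose Assumption 1 holds, with any $N_1\ge0$. For $\delta\in(0,1)$, let $W=2+\lambda^{-1}\log(2eK/\delta)$. With probability at least $1-\delta$,*

$$
\frac{Z(\hat x)-Z^{\rm all}}K\le\frac{L^2W}{\gamma K}\left(112\log\frac{2|\mathcal L|^3}{\delta}+2\right).
$$

No cluster structure is assumed. For fixed $m$, $N_1$ and $\lambda$, and lists of polynomial size, the right side is $O(\log^2(K/\delta)/K)$. The procedure therefore captures whatever benefit the clustering rules offer, and it loses asymptotically nothing when they offer none. With $m=1$ and $N_1=0$, the theorem also improves the fixed-anchor rate of Gupta and Kallus (2022) for equal arrival rates.

## 6. Limits of Cluster-based Data Pooling

All our hard instances have finite $\Xi$ and bounded costs. They thus also satisfy the equicontinuity and boundedness conditions of LPR.

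**Theorem 4.** *Fix $N_1\ge0$ and $\lambda>0$. There are $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $\delta\in[e^{-\sqrt K},1/2]$. For every procedure, even one that is told the clusters, some instance satisfying Assumptions 1 and 3 has*

$$
P\left(\mathrm{SubOpt}(\hat x)\ge c\,\frac{L^2}{\gamma}\,\frac{\log(K/\delta)}K\right)>\delta .
$$

For two clusters and fixed $N_1$ and $\lambda$, the pooling terms of Theorems 1 and 2 are therefore optimal in $K$ and $\delta$. The factor $\log K$ is necessary although the oracle tunes only one number per cluster. The case $N_1=0$ shows that Theorem 3, with lists of polynomial size, is optimal up to the factor $W$.

The construction uses high-dimensional decisions. For scalar decisions we can characterize both terms together. Draw $\mu$ as in Assumption 3, and observe $N_1+\mathrm{Poisson}(\lambda)$ independent Bernoulli$(\mu)$ variables. Let $\beta$ be the smallest possible probability of guessing the wrong interval for $\mu$.

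Define $\mathfrak R=\inf\sup\mathbb E[\mathrm{SubOpt}(\hat x)]$. The supremum is over instances with $\mathcal X_k\subseteq\mathbb R$ that satisfy Assumptions 1 and 3 with given parameters. The infimum is over procedures, which may use these parameters.

**Theorem 5.** *There are universal constants $c,C>0$ such that, for all $K\ge2$, $N_1\ge1$ and $\lambda>0$,*

$$
c\,\frac{L^2}\gamma\left(\frac{\lambda^2}{KN^3}+\Delta^2\beta\right)\le\mathfrak R\le C\,\frac{L^2}\gamma\left(\frac1{KN_1}+\beta\right).
$$

*Moreover, $\beta\le e^{-J}$. If $p,q,\omega$ are fixed and $p+q=1$, then $\log(1/\beta)/J\to1$ as $N\to\infty$.*

Thus $\mathfrak R$ has order $(L^2/\gamma)\{1/(KN)+\beta\}$, with constants depending only on $\Delta$ and $N_1/\lambda$. The first term is the reciprocal of the expected total number of observations. The second persists however many problems there are. The clustering term in Theorem 2 equals $2Be^{-J}/\rho$, so Algorithm 2 attains the optimal worst-case exponent without knowing where the clusters lie.

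## 7. Conclusion

Averaging two Shrunken-SAA solutions reduces the price of learning how much to pool from about $K^{-1/2}$ to the optimal $\log(K/\delta)/K$. Letting the pooling observations also inform the clustering gives the optimal exponent for the remaining loss.

Some questions stay open. We do not know whether the factor $W$ in Theorem 3 is necessary. The bounds of Theorem 5 do not match uniformly when $N_1$ and $\lambda$ have different orders or when $\Delta\to0$. Like (1), our results need strong convexity and so exclude the newsvendor cost. We have not evaluated the procedures numerically.

# Appendices

## A. Proofs of Formal Results

Four lemmas support the upper bounds.

**Lemma 1.** *Under Assumption 1(i), the following hold.*

*(i) Every feasible point is within $2L/\gamma$ of every $x_k(Q)$. For $x,y$ in the convex hull of the points $x_k(Q)$, we have $|c_k(x,\xi)-c_k(y,\xi)|\le B$ and $\gamma\|x_k(Q)-y\|^2\le2B$.*

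*(ii) The solution (3) is $(2L/\gamma)$-Lipschitz in $\theta$. Its out-of-sample cost is therefore $(2L^2/\gamma)$-Lipschitz in $\theta$.*

*(iii) If $\mathcal X_k\subseteq\mathbb R$, the solution is monotone in $\theta$.*

**Proof.** (i) With $f=\int c_k(\cdot,\xi)\,dQ$, strong convexity gives

$$
\tfrac\gamma2\|y-x_k(Q)\|^2\le f(y)-f(x_k(Q))\le L\|y-x_k(Q)\|. \tag{4}
$$

This proves the distance bound. Taking $Q$ to be the point mass at $\xi$ shows that $c_k(\cdot,\xi)$ varies by at most $2L^2/\gamma$ and is at least $-\Pi_2$. By convexity, it is at most $\Pi_2$ on the hull. This gives the bound $B$, and the last claim follows from (4).

(ii) Write the objective as $\Phi_\theta=(1-\theta)f+\theta g$. Let $x$ and $x'$ be the minimizers at $\theta$ and $\theta'$. Adding the first inequality of (4) for the two objectives gives

$$
\gamma\|x-x'\|^2\le(\theta-\theta')\big[(g-f)(x')-(g-f)(x)\big]\le2L|\theta-\theta'|\,\|x-x'\|.
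$$

(iii) If $\theta<\theta'<\theta''$, then $\Phi_{\theta'}$ is a convex combination of $\Phi_\theta$ and $\Phi_{\theta''}$. Its minimizer therefore lies between theirs. ∎

For three candidates $y^0,y^1,y$, write

$$
\bar y=\frac{y^0+y^1}2,\qquad D^2=\|y^1-y^0\|^2+\|y-y^0\|^2 .
$$

The triangle and Cauchy–Schwarz inequalities give

$$
\|\bar y-y\|^2\le\tfrac54D^2. \tag{5}
$$

**Lemma 2.** *Suppose $V$ is $\gamma$-strongly convex with respect to a Euclidean seminorm. The pair $y^0,y^1$ chosen by AVG satisfies, for every $y\in\mathcal L$,*

$$
V(\bar y)-V(y)+\tfrac{\gamma}{16}D^2\le0 .
$$

**Proof.** Let $H(y)=\frac12[V(y^0)+V(y)]-V((y^0+y)/2)$. Strong convexity gives $H(y)\ge\frac\gamma8\|y-y^0\|^2$. Step 2 is equivalent to minimizing $V((y^0+y)/2)+\frac12H(y)$. Hence

$$
V(\bar y)+\tfrac12H(y^1)\le\tfrac12[V(y^0)+V(y)]-\tfrac12H(y)\le V(y)-\tfrac12H(y),
$$

where the last inequality uses Step 1. Now insert the lower bound on $H$. ∎

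**Lemma 3.** *Fix a set of problems, a finite list $\mathcal L$ of decision vectors for them, and $y\in\mathcal L$. Let $\hat F_k$ average $c_k$ over $r$ independent draws from $\mathbb P_k$, independently across $k$. Put $\Psi(x)=\sum_k(F_k-\hat F_k)(x_k)$. With probability at least $1-\delta$,*

$$
\max_{y^0,y^1\in\mathcal L}\Big\{\Psi(\bar y)-\Psi(y)-\tfrac\gamma{16}D^2\Big\}\le\frac{10L^2}{\gamma r}\log\frac{|\mathcal L|^2}\delta .
$$

*If the list can be ordered so that every coordinate is monotone, the right side may be replaced by $CL^2\log(2/\delta)/(\gamma r)$, with $C$ universal.*

**Proof.** The difference $\Psi(x)-\Psi(x')$ is a sum of independent centered terms. Each of the $r$ terms of problem $k$ has range at most $2L\|x_k-x_k'\|/r$. By Hoeffding's inequality,

$$
P\Big(\Psi(x)-\Psi(x')>L\|x-x'\|\sqrt{2t/r}\Big)\le e^{-t}. \tag{6}
$$

Take $t=\log(|\mathcal L|^2/\delta)$ and a union bound over pairs. By (5), the maximum is at most

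$$
\sup_{s\ge0}\{Ls\sqrt{2t/r}-\gamma s^2/20\}=\frac{10L^2t}{\gamma r}.
$$

For the monotone case, fix $s>0$ and consider the list points within $\sqrt2\,s$ of $y$. Points $a,b,c$ in list order satisfy $\|a-c\|^2\ge\|a-b\|^2+\|b-c\|^2$. An $\eta$-separated subset therefore has at most $1+8s^2/\eta^2$ elements.

Let $T_s$ be the set of midpoints of these list points. It has diameter at most $3s$ and covering number $\mathcal N(\eta)\le(1+8s^2/\eta^2)^2$. It contains $y$ and every $\bar y$ with $D\le s$.

We use Dudley's inequality (Vershynin 2018, Theorem 8.1.6). It states that if the increments of a process on $T$ have sub-Gaussian norm at most $\kappa\|x-x'\|$, then with probability at least $1-2e^{-u^2}$ its oscillation is at most

$$
C\kappa\Big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+u\operatorname{diam}T\Big).
$$

By (6), the oscillation of $\Psi$ on $T_s$ is thus at most $C_1Ls(1+u)/\sqrt r$.

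Apply this for $l=0,1,\dots$ with $s=2^ls_0$, $s_0=L/(\gamma\sqrt r)$ and $u^2=\log(2^{l+2}/\delta)$. The failure probabilities sum to $\delta$. For a given pair, put $z=D/s_0$ and take the least $l\ge 0$ with $2^l\ge z$, so that $2^l\le1+2z$. The quantity to be bounded is at most

$$
\frac{L^2}{\gamma r}\left[C_1(1+2z)\Big(1+\sqrt{\log\tfrac{4(1+2z)}\delta}\Big)-\frac{z^2}{16}\right]\le\frac{CL^2}{\gamma r}\log\frac2\delta,
$$

uniformly in $z\ge0$. ∎

**Lemma 4.** *Under Assumption 2, there is a threshold $\tau$ with the following property. For every $k$ and $n$, comparing the mean of $n$ draws from $\mathbb P_k$ with $\tau$ gives the wrong label with probability at most $\rho^n$.*

**Proof.** This is the classical Chernoff bound with the Bhattacharyya coefficient. Define $s>0$ and $\tau$ by

$$
e^{2s}=\frac{q(1-p)}{p(1-q)},\qquad e^{2s\tau}=\frac{1-p}{1-q}.
$$

Let $b=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. Convexity of the exponential on $[0,1]$ gives

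$$
\mathbb Ee^{s(\xi-\tau)}\le e^{-s\tau}(1-p+pe^s)=b\quad\text{on }C_1,
$$

$$
\mathbb Ee^{-s(\xi-\tau)}\le e^{s\tau}(1-q+qe^{-s})=b\quad\text{on }C_2 .
$$

By Markov's inequality, both error probabilities are at most $b^n$. Write $p=\sin^2u$ and $q=\sin^2v$ with $0<u<v<\pi/2$. Then $b=\cos(v-u)$ and $\Delta=\sin(v-u)\sin(v+u)\le\sin(v-u)$. Hence $b\le\rho$. ∎

**Proof of Theorem 1.** Condition on the distributions and the pooling data. Round the oracle's parameters down to the grid, obtaining $\alpha_1,\dots,\alpha_m$. By Lemma 1(ii), this raises its average cost by at most $2L^2/(\gamma KN_1)$.

Fix $i$. For every $k\in\mathcal K$, let $y_k=x_k(\alpha_i,h_i,S_k^p)$. Let $y_k^0,y_k^1$ be the corresponding solutions at the two parameters that AVG selects on $\hat C_i$. Define $\bar y_k$ and $D_k^2$ from these three points. With $\hat F_k$ computed from $S_k^c$, set

$$
g_k=F_k(\bar y_k)-F_k(y_k),\qquad \hat g_k=\hat F_k(\bar y_k)-\hat F_k(y_k)+\tfrac\gamma{16}D_k^2 .
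$$

Lemma 1(i) gives $|g_k|\le B$ and $-B\le\hat g_k\le\frac54B$. Lemma 2 gives $\sum_{k\in\hat C_i}\hat g_k\le0$. Therefore

$$
\sum_{k\in C_i\cap\hat C_i}g_k\le\sum_{k\in C_i}(g_k-\hat g_k)+B|\hat C_i\setminus C_i|+\tfrac94B|C_i\setminus\hat C_i| .
$$

The first sum on the right runs over the true cluster, which does not depend on the validation data. Lemma 3 bounds it for all pairs of grid parameters at once, including the selected pair. Apply that lemma with $r=N_1$ and failure probability $\delta/m$, and sum over $i$.

Each mislabeled problem contributes at most another $B$ to the gap. Since $m|\mathcal A_{KN_1}|^2\le K^5N_1^2$, we obtain

$$
\mathrm{SubOpt}(\hat x)\le\frac{L^2}{\gamma KN_1}\Big(10m\log\frac{K^5N_1^2}\delta+2\Big)+\frac{17}4BR .
$$

This implies the first claim. For scalar decisions, Lemma 1(iii) allows us to use the monotone case of Lemma 3. ∎

**Proof of Theorem 2.** (i) Condition on everything except the withheld observations. There are at most $(K+1)^{m-1}$ labelings, so

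$$
|\mathcal L|\le(K+1)^{m-1}K^{2m}\le K^{4m-2}.
$$

Let $y\in\mathcal L$ combine a labeling that attains $R^*$ with the oracle's parameters, rounded down. By Lemma 1,

$$
Z(y)\le Z^{\rm OR}+2L^2/\gamma+BKR^*.
$$

By Lemma 2, $Z(\hat x)-Z(y)\le\Psi(\hat x)-\Psi(y)-\frac\gamma{16}D^2$. Lemma 3 with $r=1$ then gives, with probability at least $1-\delta$,

$$
Z(\hat x)-Z(y)\le\frac{10L^2}\gamma\big[(8m-4)\log K+\log(1/\delta)\big].
$$

Adding the two bounds proves (i).

(ii) The threshold of Lemma 4 mislabels the problems independently, each with probability at most

$$
\bar\rho=\mathbb E\rho^{N_k-1}=\rho^{N_1-1}e^{-\lambda(1-\rho)}.
$$

Its number of errors $X$ thus satisfies $\mathbb Ee^X\le e^{(e-1)K\bar\rho}$. With probability at least $1-\delta/2$, we have $KR^*\le X\le2K\bar\rho+\log(2/\delta)$. Combine this with (i) at level $\delta/2$, using $B\le2L^2/\gamma$ and $K\ge2$. ∎

**Proof of Theorem 3.** Since $nP(n_k=n)=\lambda P(n_k=n-1)$, every bounded function $\psi$ satisfies

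$$
\mathbb E\,\frac1\lambda\sum_{j=1}^{n_k}\psi(S_k^{-j},\xi_{kj})=\mathbb E\int\psi(S_k,\xi)\,d\mathbb P_k(\xi). \tag{7}
$$

Fix rules $y^0,y^1,y\in\mathcal L$. For samples with $|S|\le N_1+\lambda W-1$, define

$$
g_k(S,\xi)=c_k(\bar y_k(S),\xi)-c_k(y_k(S),\xi),
$$

$$
d_k(S)^2=\|y^1_k(S)-y^0_k(S)\|^2+\|y_k(S)-y^0_k(S)\|^2 .
$$

Set both to zero for larger samples. Lemma 1(i) and (5) give

$$
d_k\le\sqrt8\,L/\gamma,\qquad |g_k|\le\sqrt{5/4}\,Ld_k,\qquad \big|g_k+\tfrac\gamma{16}d_k^2\big|\le\tfrac32Ld_k.
$$

Consider the independent variables

$$
Y_k=\int g_k(S_k,\xi)\,d\mathbb P_k(\xi)-\frac1\lambda\sum_{j=1}^{n_k}\Big[g_k(S_k^{-j},\xi_{kj})+\tfrac\gamma{16}d_k(S_k^{-j})^2\Big],
$$

and let $v_k=\mathbb E\,d_k(S_k)^2$. The sum over $j$ vanishes unless $n_k\le\lambda W$. By (7) and the Cauchy–Schwarz inequality,

$$
\mathbb EY_k=-\tfrac\gamma{16}v_k,\qquad \mathbb EY_k^2\le\big(\tfrac52+\tfrac92W\big)L^2v_k\le7WL^2v_k,\qquad |Y_k|\le8WL^2/\gamma .
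$$

Take $\eta=\gamma/(112WL^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{\eta Y_k}\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, all triples satisfy

$$
\sum_kY_k\le\eta^{-1}\log(2|\mathcal L|^3/\delta). \tag{8}
$$

Also, $\mathbb Ee^{n_k}\le e^{2\lambda}$. So with probability at least $1-\delta/2$, every $n_k\le2\lambda+\log(2K/\delta)=\lambda W-1$, and the truncation is inactive.

On both events, apply Lemma 2 with the seminorm given by $\|y\|^2=\lambda^{-1}\sum_{k,j}\|y_k(S_k^{-j})\|^2$. For the selected pair and every $y\in\mathcal L$, it yields

$$
Z(\hat x)-\sum_kF_k(y_k(S_k))\le\sum_kY_k .
$$

It remains to round the best rule to the grid. The weight $\alpha/(n+\alpha)$ is an $n$-Lipschitz function of $\alpha/(1+\alpha)$. Rounding thus changes the weight of problem $k$ by at most $N_k/G\le W/K$. By Lemma 1(ii), it adds at most $2L^2W/\gamma$ to the total cost. Together with (8), this proves the theorem. ∎

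**Two reductions for the lower bounds.** First, it suffices to treat $L=3$ and $\gamma=1$. Replacing $c_k(x,\xi)$ by $\frac{L^2}{9\gamma}c_k(3\gamma x/L,\xi)$, and rescaling $\mathcal X_k$, gives general parameters and multiplies the gap by $L^2/(9\gamma)$.

Second, we may let each observation be a *letter* $z$ from a finite alphabet, with an arbitrary law $Q_k$. To embed such an instance in Assumption 3, fix $g_0\in(0,p-\omega)$ and $g_1\in(q+\omega,1)$. Choose small offsets $\eta_z>0$ so that all points $g_l\pm\eta_z$ are distinct and lie in $[0,1]$. Let $\xi_k=g\pm\eta_z$, where $z\sim Q_k$, the sign is fair, and $g\in\{g_0,g_1\}$ has mean $\mu_k$. These three choices are independent. Then $\xi_k$ has mean $\mu_k$ and determines $z$.

We let the costs depend only on $z$, and we give both clusters the same anchor. The means, the values $g$ and the signs are independent of the letters, and their law does not depend on the $Q_k$. Even when revealed, they act only as randomization for the procedure. Moreover, $Z^{\rm OR}$ is at most the cost of any common $\alpha$.

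All letter instances below use

$$
c_k(x,z)=\tfrac12\|x\|^2-\langle\phi(z),x\rangle,
$$

with $\|\phi\|\le\sqrt2$ and $\mathcal X_k$ inside the unit ball. This cost is $3$-Lipschitz and $1$-strongly convex. Up to a constant, $F_k(x)$ equals the *loss* $\frac12\|x-\mathbb E_{Q_k}\phi\|^2$. We will also use

$$
\mathbb E(1+t)^{N_k}=(1+t)^{N_1}e^{\lambda t}\le e^{Nt}\qquad(t\ge-1). \tag{9}
$$

In the next two proofs, $T=K^2$ and $\bar n=\lceil\log K\rceil$, and implicit constants depend only on $N_1$ and $\lambda$. Markov's inequality for $e^{2n_k}$ gives $P(\max_kn_k>\bar n)=O(1/K)$.

**Proof of Proposition 1.** The letters are the pairs $(s,t)\in\{\pm1\}\times\{1,\dots,T\}$ and a symbol $\star$. The anchor is the point mass at $\star$. Put $\phi(s,t)=(s,e_t)$ and $\phi(\star)=(1,0)$ in $\mathbb R\times\mathbb R^T$, where $e_t$ is a standard basis vector. Let $\mathcal X_k$ be the ball of radius $r=1/(4\sqrt{\bar n})$.

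Under $P_\pm$, the variable $t$ is uniform, and $s$ is independent of $t$ with mean $\pm\eta$, where $\eta=1/(4\sqrt{KN})$. Under $P_0$, $s$ has mean zero. By (9), the $\chi^2$-divergence of $P_\pm$ from $P_0$ is at most $e^{1/16}-1$. The total variation distance between $P_+$ and $P_-$ is therefore below $1/3$.

Suppose every $n_k\le\bar n$. A Shrunken-SAA solution is the projection of $(1-\theta)\bar\phi+\theta\phi(\star)$ onto the ball, where $\bar\phi$ is the sample average. If $\theta\ge3/4$, the first coordinate of this vector is at least $1/2$. Otherwise, its remaining coordinates have norm at least $1/(4\sqrt{n_k})$. Every Shrunken-SAA solution thus has norm exactly $r$.

If the first coordinates of such solutions have average $U$, their average cost under $P_\pm$ is within $r/K$ of $r^2/2\mp\eta U$. The choice $\alpha=\infty$ gives $U=r$.

Let $f=\lambda e^{-\lambda}/4$. With $P_-$-probability tending to one, at least a fraction $f$ of the pooling samples consist of a single letter with $s=-1$. The choice $\alpha=0$ then gives $U\le r(1-f)$.

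Let $A$ be the event that the procedure has $U\le r(1-f/2)$. Outside events of vanishing probability, its gap is at least $\eta rf/2-2r/K$ on $A$ under $P_+$, and on $A^c$ under $P_-$. Since $P_+(A)+P_-(A^c)\ge2/3$, one of the two instances has the stated property. ∎

**Proof of Theorem 4.** We build polytopes on which $M$ values of $\alpha$ produce $M$ orthogonal patterns of decisions, for nearly every realization of the data. Set

$$
\zeta=1-e^{-\lambda},\quad \sigma^2=\frac{\zeta}{8(1+16\lambda)},\quad \chi=\frac{\log(K/\delta)}{40},\quad \varepsilon^2=\frac{\sigma^2\chi}{KN},\quad M=\lfloor K^{1/10}\rfloor .
$$

The range of $\delta$ gives $\varepsilon=O(K^{-1/4})$. For $j=1,\dots,M$, let

$$
\alpha_j=1+\frac{j}{2M\bar n},\qquad b_{kj}=\cos\frac{\pi j(2k-1)}{2K}.
$$

The discrete cosine vectors $b_j=(b_{kj})_k$ are orthogonal, with $\|b_j\|^2=K/2$.

*Step 1: Separated directions.* Consider the planar vectors $(n,\alpha_j)$ for $1\le n\le\bar n$ and $j\le M$, together with $(0,1)$. Each has norm at most $2\bar n$. The determinant of two distinct vectors has absolute value at least $1/(2M\bar n)$ if their first coordinates agree, and at least $1/2$ otherwise. The sine of their angle is thus at least $1/(8M\bar n^3)$. Their unit vectors therefore have inner product at most $1-\kappa$, where

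$$
\kappa=\frac1{128M^2\bar n^6}.
$$

*Step 2: The instance.* Use the letters and anchor of the previous proof. Write $x=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{2T}$, and put

$$
\phi(s,t)=(\sigma s,0,e_{(s,t)}),\qquad\phi(\star)=(0,1,0).
$$

Let $I$ be a set of $n$ letters other than $\star$, with $1\le n\le\bar n$. Let $a=(a_1,a_2)$ be the unit vector along $(n,\alpha_j)$. Define a point $x_k^{j,I}$ by

$$
u=\varepsilon b_{kj},\qquad v=\sigma\varepsilon a_2,\qquad w_{(s,t)}=\sigma\varepsilon\,(2+a_1-sb_{kj})\,\mathbf 1\{(s,t)\in I\}.
$$

For $I=\emptyset$ and every $j$, put $x_k^{j,\emptyset}=(0,\sigma\varepsilon,0)$ and $a=(0,1)$. Let $\mathcal X_k$ be the convex hull of all these points. Since $0\le w_z\le4\sigma\varepsilon$, each point has squared norm at most $18\bar n\varepsilon^2$, which is below one for large $K$.

*Step 3: The Shrunken-SAA solution.* Suppose $S_k^p$ consists of $n\le\bar n$ distinct letters, forming the set $I$. We claim that the solution at $\alpha_j$ is $x=x_k^{j,I}$.

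The objective at a point $x'$ is $\frac{n+\alpha_j}2\|x'\|^2-\langle\Phi,x'\rangle$, where $\Phi=\sum_{z\in I}\phi(z)+\alpha_j\phi(\star)$. Take a generating point $x'$, with set $I'$ and unit vector $a'$. For a letter $z\in I'$, we have $\langle\phi(z),x'\rangle=\sigma\varepsilon(2+a_1')$. For any other letter $z\ne\star$, this inner product is at most $\sigma\varepsilon$. Hence

$$
\langle\Phi,x'\rangle\le\sigma\varepsilon\big(2n+\langle(n,\alpha_j),a'\rangle-|I\setminus I'|\big),
$$

with equality at $x'=x$.

If $x'\ne x$, then either $a'\ne a$, or $I'$ is a different set of the same size as $I$. By Step 1, in both cases $\langle\Phi,x-x'\rangle\ge\sigma\varepsilon\kappa$. Consequently,

$$
\big\langle(n+\alpha_j)x-\Phi,\ x'-x\big\rangle\ge\sigma\varepsilon\kappa-72\bar n^2\varepsilon^2 .
$$

This is positive for large $K$, because $\varepsilon M^2\bar n^8\to0$. The first-order optimality condition holds at $x$, which proves the claim.

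*Step 4: The oracle's loss.* Under $P_j$, let

$$
Q_k(s,t)=\frac{1+s\nu_k}{2T},\qquad \nu_k=\frac{\varepsilon b_{kj}}\sigma.
$$

Under $P_0$, let $\nu_k=0$. For large $K$, we have $\nu_k^2\le\chi/(KN)\le1/2$. Under $P_j$, the mean of $\phi$ is $(\varepsilon b_{kj},0,Q_k)$, and $\|Q_k\|^2\le1/T$. Since $w\ge0$, twice the loss of $x_k^{j,I}$ is at most

$$
\varepsilon^2A_k+1/T,\qquad A_k=b_{kj}^2\mathbf 1\{n_k=0\}+\sigma^2(1+16n_k).
$$

The average of the $A_k$ has mean $(1-\zeta)/2+\zeta/8$.

Let $\mathcal E_j$ be the event that this average exceeds its mean by at most $\zeta/16$, every $n_k\le\bar n$, and no pooling sample repeats a letter. Chebyshev's inequality and a union bound give $P_0(\mathcal E_j^c)=O(1/K)$. Also, $1/T\le\zeta\varepsilon^2/16$ for large $K$. On $\mathcal E_j$, the oracle's average loss in instance $j$ is therefore at most

$$
\frac{\varepsilon^2}4\Big(1-\frac\zeta2\Big).
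$$

*Step 5: The procedure's loss.* Let $\hat u\in\mathbb R^K$ collect the first coordinates of its decisions. Let $\psi_j$ be the squared cosine between $\hat u$ and $b_j$, with $\psi_j=0$ if $\hat u=0$. Its average loss in instance $j$ is at least

$$
\frac{\|\hat u-\varepsilon b_j\|^2}{2K}\ge\frac{\varepsilon^2}4(1-\psi_j).
$$

Bessel's inequality gives $\sum_j\psi_j\le1$. So some $j$ has $P_0(\psi_j>\zeta/4)\le4/(\zeta M)$. Fix this $j$, and let $\mathcal E=\mathcal E_j\cap\{\psi_j\le\zeta/4\}$. Then $P_0(\mathcal E^c)=O(K^{-1/10})$. On $\mathcal E$, the gap in instance $j$ is at least

$$
\frac{\zeta\varepsilon^2}{16}=\frac{\zeta\sigma^2}{640N}\,\frac{\log(K/\delta)}K .
$$

*Step 6: Change of measure.* Let $\Lambda=dP_j/dP_0$. By (9),

$$
\mathbb E_0\Lambda^2=\prod_k\mathbb E(1+\nu_k^2)^{N_k}\le e^\chi,\qquad \mathbb E_0\Lambda^{-1}=\prod_k\mathbb E(1-\nu_k^2)^{-N_k}\le e^{2\chi}.
$$

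If $\delta\ge1/K$, then $e^\chi\le K^{1/20}$. The Cauchy–Schwarz inequality gives $P_j(\mathcal E^c)^2\le P_0(\mathcal E^c)e^\chi\to0$.

If $\delta<1/K$, then $e^{2\chi}\le\delta^{-1/10}$. The same inequality gives $P_j(\mathcal E)\ge P_0(\mathcal E)^2e^{-2\chi}\ge\delta^{1/10}/4$.

In both cases $P_j(\mathcal E)>\delta$ for large $K$. ∎

**Proof of Theorem 5.** *Upper bound.* For labeling only, replace each observation $\xi$ by an independent Bernoulli$(\xi)$ draw. Given $\mu_k$, these draws are Bernoulli$(\mu_k)$, whatever $\mathbb P_k$ is. Labeling each problem by the optimal test therefore gives $\mathbb ER=\beta$. Apply the scalar case of Theorem 1 to these labels, and integrate its tail bound. Since $B\le2L^2/\gamma$, the upper bound follows.

*Lower bound, clustering term.* Let $\mathbb P_k$ be Bernoulli$(\mu_k)$, and let

$$
\mathcal X_k=[-\Delta/2,\Delta/2],\qquad c_k(x,\xi)=\tfrac12x^2-\big(\xi-\tfrac{p+q}2\big)x .
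$$

The full-information decision is $-\Delta/2$ on $C_1$ and $\Delta/2$ on $C_2$. Take the anchors to be point masses at $0$ and $1$. The oracle then attains these decisions with $\alpha=\infty$.

The sign of $\hat x_k$ defines a test of the label. The other problems are independent of problem $k$, so this test errs with probability at least $\beta$. By strong convexity, each error costs at least $\Delta^2/8$. The expected gap is thus at least $\Delta^2\beta/8$.

*Lower bound, pooling term.* Take letters $s=\pm1$, with $\phi(s)=s$, $\mathcal X_k=[-1,1]$ and the uniform anchor. Let $\nu_k$ be the mean of $s$ in problem $k$. Put $\tau^2=1/(N\sqrt K)$ and $w=\lambda/(20N)$. We use the following prior. With probability $1-w$, all $\nu_k$ are zero. With probability $w$, they are independent and uniform on $\{\pm\tau\}$.

In the first case, $\alpha=\infty$ has zero loss. In the second, $\alpha=\tau^{-2}$ has expected loss per problem at most

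$$
\frac12\,\mathbb E\frac1{n_k+\tau^{-2}}=\frac{\tau^2}2-\frac{\lambda\tau^4}2\,\mathbb E\frac1{1+(n_k+1)\tau^2}\le\frac{\tau^2}2-\frac{\lambda\tau^4}4 .
$$

The last step uses Jensen's inequality and $(\lambda+1)\tau^2\le1$.

Any procedure has expected loss at least $\frac12(w\tau^2-\mathbb E\hat\nu_k^2)$ on problem $k$, where $\hat\nu_k$ is the posterior mean. Let $\Lambda_k^\pm$ be the likelihood ratio of $\nu_k=\pm\tau$ against $\nu_k=0$, and let $\Lambda_k=(\Lambda_k^++\Lambda_k^-)/2$. Then

$$
\hat\nu_k=\frac{w\tau\,\frac12(\Lambda_k^+-\Lambda_k^-)\prod_{l\ne k}\Lambda_l}{1-w+w\prod_l\Lambda_l}.
$$

The denominator is the density of the data relative to the all-zero model, and it is at least $1/2$. In that model, $(\Lambda_k^\pm)^2$ has mean $G_+$ and $\Lambda_k^+\Lambda_k^-$ has mean $G_-$, where $G_\pm=\mathbb E(1\pm\tau^2)^{N_k}$. Hence

$$
\mathbb E\hat\nu_k^2\le2w^2\tau^2\,\frac{G_+-G_-}2\Big(\frac{G_++G_-}2\Big)^{K-1}.
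$$

Put $t=N\tau^2=K^{-1/2}$. By (9) and Bernoulli's inequality, $G_+\le e^t\le1+2t$ and $1-t\le G_-\le e^{-t}$. Since $\cosh t\le e^{t^2/2}$, we obtain

$$
\mathbb E\hat\nu_k^2\le3\sqrt e\,w^2N\tau^4\le5w^2N\tau^4.
$$

The expected gap under the prior is therefore at least

$$
\frac{\tau^4}2\Big(\frac{w\lambda}2-5w^2N\Big)=\frac{\lambda^2}{160KN^3}.
$$

The worst-case gap is at least the larger of the two lower bounds, and so at least their average. Rescaling gives the stated inequality.

*The exponent.* Lemma 4 gives $\beta\le\mathbb E\rho^{N_k}=e^{-J}$. Now let $p+q=1$, fix $\eta\in(0,2\omega)$, and put $\rho_\eta=\sqrt{1-(\Delta+\eta)^2}$.

Reveal $\Delta'=|2\mu-1|$ to the tester. With probability $\eta/(2\omega)$, we have $\Delta'\le\Delta+\eta$. Given $\Delta'$ and the sample size $n$, the optimal error is half the overlap of the binomial laws with parameters $(1\pm\Delta')/2$. Keep only the outcome $\lfloor n/2\rfloor$, and use $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$. When $\Delta'\le\Delta+\eta$, this bounds the error below by $(p-\omega)\rho_\eta^n/(2(n+1))$.

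Both $\rho_\eta^n$ and $1/(n+1)$ decrease in $n$. Chebyshev's association inequality and Jensen's inequality therefore give

$$
\beta\ge\frac{\eta(p-\omega)}{4\omega(N+1)}\,\rho_\eta^{N_1}e^{-\lambda(1-\rho_\eta)}.
$$

Take logarithms and divide by $J$, which is at least $N(1-\rho)$. Letting $N\to\infty$ and then $\eta\to0$ completes the proof. ∎

## B. Table of Notations

| Notation | Definition |
|---|---|
| $K,\ m$ | numbers of problems and clusters |
| $N_1,\ n_k$ | sizes of $S_k^c$ and $S_k^p$ |
| $\lambda,\ N$ | expected sizes of $S_k^p$ and $S_k$ |
| $L,\ \gamma$ | Lipschitz and strong convexity constants |
| $B$ | bound on cost differences, $\min\{2\Pi_2,2L^2/\gamma\}$ |
| $x_k(\alpha,h,S)$ | Shrunken-SAA solution |
| $Z^{\rm OR},\ Z^{\rm all}$ | costs of the cluster oracle and of the best full-data pooling rule |
| $R,\ R^*$ | mislabeled fractions of a supplied partition and of the best thresholds |
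| $\Delta,\ \rho,\ J$ | separation, $\sqrt{1-\Delta^2}$, and the clustering exponent |
| $\beta$ | optimal error probability in the Bernoulli testing problem |
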